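# Risk Identification in Stochastic Simulation with a Fixed Inner Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value-at-Risk (VaR) and Conditional Value-at-Risk (CVaR) of a mean response under input uncertainty are commonly estimated by nested simulation, with $N$ input scenarios and $M$ responses per scenario. We ask what such an experiment determines when $M$ is fixed, $N$ is unlimited, and the noise distribution is unknown and varies with the scenario. First we show that a finite second moment alone determines CVaR to order $1/M$, although the nested estimator can be biased by order $1/\sqrt M$. With a positive continuous density, the worst-case orders are exactly $M^{-2/3}$ for VaR and $M^{-4/3}$ for CVaR. Then, under mild regularity, we obtain the orders $M^{-1}$ and $M^{-2}$ with explicit constants, and show that a broad class of finite-valued responses attains them. We further derive the order of the minimax CVaR error for every allocation $(N,M)$.

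## 1. INTRODUCTION AND MOTIVATION

The input parameter of a stochastic simulation is usually fitted to finite data, so the mean response is itself uncertain. Zhu et al. [2020] measure this uncertainty by VaR and CVaR under a belief distribution on the parameter. They draw $N$ scenarios, average $M$ responses in each, and compute the empirical risk measures of the averages. Under their "Weak Assumption" they prove consistency when $M$ tends to infinity before $N$. Their "Strong Assumption" requires a smooth joint density of the mean response and the noise, and yields biases of order $1/M$ together with confidence intervals (CIs).

The opposite order of limits raises a different question. If $N$ tends to infinity first, the responses reveal the joint law of $M$ replications from one scenario, and nothing more. *How far can VaR and CVaR vary among models that share this law?* This variation is the part of the inner-layer error that no bias correction can remove without further assumptions.

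For example, if the response indicates whether an order is lost, the experiment reveals the first $M$ moments of the loss probability, and the question is a classical moment problem. If the response is a waiting time or a cost, the noise law is unknown and changes with the scenario, so deconvolution is unavailable. Under Weak Assumption the mean response need not even have a third moment.

In this paper we answer the question for general responses. The contributions are three-fold:

1. We find the exact worst-case orders of the variation under a second moment condition and under Weak Assumption.
2. Under mild regularity, we show that VaR is determined within $\pm\pi s_1/M$ to leading order, where $s_1$ is the mean noise standard deviation at VaR. CVaR is determined within an interval of length $\pi^2\mu_c/M^2$, where $\mu_c/M$ is the bias term of Zhu et al. All four endpoints are sharp.
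3. We show that the minimax error for CVaR over responses of variance at most one has order $N^{-1/2}+(M\min\{M,\log N\})^{-1/2}$.

The closest earlier work treats special noise laws. For Bernoulli responses, the Chebyshev–Markov inequalities bound the distribution from its moments [Krein and Nudelman 1977; Hürlimann 2008]. The Bernoulli case of our second contribution is essentially an asymptotic form of that theory. Also for Bernoulli responses, Tian et al. [2017] and Vinayak et al. [2019] obtain the Wasserstein rates $1/M$ and $(M\log N)^{-1/2}$. Cai and Low [2011] use polynomial approximation and moment matching for Gaussian noise. To our knowledge, neither the rates for unrestricted noise nor the constants beyond two-valued responses were known.

Among other relevant literature, Gordy and Juneja [2010] reduce bias by a jackknife under smoothness conditions, and Sun et al. [2011] estimate the variance of a conditional expectation with bounded $M$. Giles and Haji-Ali [2019] and Nguyen [2027] study total cost when inner sample sizes may grow adaptively.

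One idea is borrowed from quantum computing. Kothari and O'Donnell [2023] use the phases $2\arctan y$ to estimate a mean with error of order $1/M$ from $M$ quantum queries, and query algorithms give rise to low-degree polynomials [Beals et al. 2001]. This suggested both our transformation and the order in Theorem 3.3. Our proofs are classical. They combine these phases with the exponential representation used in Markov's moment problem [Krein and Nudelman 1977].

Section 2 formulates the problem. Section 3 states the identification results, Section 4 treats finite $N$, and Section 5 gives examples. Section 6 concludes.

## 2. IDENTIFIED SETS OF RISK MEASURES

### 2.1. Formulation

Let $\theta$ follow the belief distribution. Given $\theta$, let $h,h_1,h_2,\dots$ be i.i.d. responses with mean $H=H(\theta)$ and variance $\tau_\theta^2$. Write $\mathbb E_\theta$ for expectation given $\theta$, and $\tau^2=\mathbb E\tau_\theta^2$. Let $F$ be the c.d.f. of $H$, and $f$ its density where one exists. Fix $0<\alpha<1$ and put

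$$L(t)=\mathbb E(H-t)^+,\qquad \Phi(t)=t+\frac{L(t)}{1-\alpha}.$$

VaR is $v_\alpha=\inf\{t:F(t)\ge\alpha\}$. By Rockafellar and Uryasev [2002], CVaR satisfies

$$c_\alpha=\Phi(v_\alpha)=\min_t\Phi(t).\tag{2.1}$$

A *model* is a belief distribution together with the conditional laws of the response. Two models are *$M$-equivalent* if $(h_1,\dots,h_M)$ has the same law in both. Stars denote quantities in a model that is $M$-equivalent to the true one. The *identified sets* $\mathcal V_M$ and $\mathcal C_M$ consist of all the values $v_\alpha^*$ and $c_\alpha^*$, respectively. No regularity is imposed on the equivalent models.

### 2.2. Relation to Nested Simulation

We consider procedures that, like the nested estimators, use the responses but not the values of $\theta$. Metamodel methods are therefore outside our scope. Whatever $N$ is, such a procedure has the same distribution in all $M$-equivalent models.

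Suppose a CI has coverage at least $1-\beta$ in all these models. It then contains any two given points of the identified set with probability at least $1-2\beta$. Hence, with probability at least $1-2\beta$, its length is at least the diameter of that set.

## 3. ASYMPTOTIC ANALYSIS OF THE IDENTIFIED SETS

We use two sets of conditions, both on the true model only. The first is a local form of the Weak Assumption of Zhu et al., without differentiability.

**Assumption 3.1. Weak Assumption.**

(i) $\mathbb Eh^2<\infty$.

(ii) $H$ has a positive continuous density $f$ in a neighborhood of $v_\alpha$.

**Assumption 3.2. Moderate Assumption.**

(i) Assumption 3.1 holds and $\mathbb Eh^4<\infty$.

(ii) For suitable versions, $\mathbb E[h^4\mid H=t]$ is bounded near $v_\alpha$, and the law of $\tau_\theta$ given $H=t$ is weakly continuous at $t=v_\alpha$.

Unlike Strong Assumption, Assumption 3.2 does not require the noise to have a density, so it allows discrete responses.

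### 3.1. Rates of Identification

**Theorem 3.3. Identification under a Second Moment.** *If $\mathbb Eh^2<\infty$ and $M\ge2$, every $M$-equivalent model satisfies*

$$\sup_t|L^*(t)-L(t)|\le\frac{4\tau}{\lfloor M/2\rfloor}
\qquad\text{and}\qquad
|c^*_\alpha-c_\alpha|\le\frac{4\tau}{(1-\alpha)\lfloor M/2\rfloor}.$$

*Proof.* See Appendix A. ∎

The order $1/M$ is optimal, by the case $r=M$ of Appendix E. In comparison, the nested estimator has bias of order $\tau/\sqrt M$ when $H$ is constant and the noise is normal.

The intuition is as follows. Averaging $M$ responses decides the sign of $H-t$ only at distance $\tau_\theta/\sqrt M$ from $t$. However, there is a function of the responses, not confined to $[0,1]$, whose conditional *expectation* decides the sign at distance $\tau_\theta/M$. With unlimited scenarios only the expectation matters.

**Theorem 3.4. Identification under Weak Assumption.** *Under Assumption 3.1, as $M\to\infty$,*

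$$\operatorname{diam}\mathcal V_M=O(M^{-2/3}),\qquad \operatorname{diam}\mathcal C_M=O(M^{-4/3}),$$

*uniformly over models with a given $F$ and a given bound on $\mathbb Eh^2$. Both orders are attained: there are a smooth positive density $f$ and constants $c,C>0$ such that, for every large $M$, some model with this density and $\mathbb Eh^2\le C$ has diameters at least $cM^{-2/3}$ and $cM^{-4/3}$.*

*Proof.* See Appendix B. ∎

These are the squares of the orders $M^{-1/3}$ and $M^{-2/3}$ that Chebyshev's inequality gives for the nested bias. In the extremal models, scenarios near $v_\alpha$ have rare but very large responses.

### 3.2. Sharp Constants

Under Assumption 3.2, define

$$s_j=\mathbb E[\tau_\theta^{\,j}\mid H=v_\alpha]\quad(j=1,2),\qquad \mu_c=\frac{f(v_\alpha)s_2}{2(1-\alpha)}.$$

Thus $\mu_c$ is the CVaR bias constant $\Lambda(v_\alpha)/(1-\alpha)$ of Zhu et al.

**Theorem 3.5. Identification under Moderate Assumption.** *Under Assumption 3.2,*

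$$v_\alpha-\frac{\pi s_1+o(1)}M\le\inf\mathcal V_M,\qquad
\sup\mathcal V_M\le v_\alpha+\frac{\pi s_1+o(1)}M,\tag{3.1}$$

$$c_\alpha-\frac{2\pi^2\mu_c+o(1)}{3M^2}\le\inf\mathcal C_M,\qquad
\sup\mathcal C_M\le c_\alpha+\frac{\pi^2\mu_c+o(1)}{3M^2}.\tag{3.2}$$

*Proof.* See Appendix C. ∎

The next theorem shows that these bounds are exact for each fixed model in a large class. The class includes Dirichlet posteriors with parameters at least one.

**Theorem 3.6. Attainment.** *Let the response take values in $\{y_1,\dots,y_k\}$, $k\ge2$. Suppose its probability vector has a bounded, continuous, positive density on the open simplex, with any remaining mass at the vertices. If $v_\alpha\notin\{y_1,\dots,y_k\}$, then Assumption 3.2 holds, and all four inequalities in (3.1) and (3.2) hold with equality.*

*Proof.* See Appendix D. ∎

Loosely speaking, $M$ replications cannot distinguish smoothly spread means from means placed on a lattice of spacing $D=2\pi\tau_\theta/M$. Shifting the lattice moves a quantile by up to $\pm D/2$. It moves $L(t)$ between $-fD^2/12$ and $fD^2/24$. Averaging over $\tau_\theta$ gives the four constants.

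The two risk measures therefore behave differently, although both nested estimators have bias of order $1/M$ under Strong Assumption. For VaR, an error of that order cannot in general be excluded using the responses. For CVaR it can.

## 4. BUDGET ALLOCATION

We now ask how many scenarios are needed to approach the accuracy of Theorem 3.3. Define

$$R(N,M)=\inf_{\widehat c}\ \sup_{\operatorname{Var}(h)\le1}\mathbb E|\widehat c-c_\alpha|,$$

where $\widehat c$ ranges over functions of the $N\times M$ responses.

**Theorem 4.1. Minimax Error for Every Allocation.** *For all $N\ge3$ and $M\ge1$, with constants depending only on $\alpha$,*

$$R(N,M)\asymp\frac1{\sqrt N}+\frac1{\sqrt{M\min\{M,\log N\}}}.$$

*Proof.* See Appendix E. ∎

The lower bound uses only two-valued responses. Thus unknown, heavy-tailed noise costs no more than Bernoulli noise, up to a constant. Under a budget $NM\le B$, the best worst-case error has order $(B\log B)^{-1/4}$, attained with $N\asymp M\log M$. Accuracy $\varepsilon$ is possible with $M\asymp1/\varepsilon$, but then $N$ must be exponential in $1/\varepsilon$.

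## 5. EXAMPLES

The numbers below are evaluations of leading terms, not simulation results.

### 5.1. Bernoulli Responses

Zhu et al. treat the responses in their sharing economy model as Bernoulli variables. Then $s_1=\sqrt{v_\alpha(1-v_\alpha)}$. For their values $M=2000$ and $v_{0.95}\approx0.602$ (price 2, 100 input observations), we get $\pi s_1/M\approx7.7\times10^{-4}$. This is about one fifth of their reported wider-half CI width, and it does not decrease with $N$.

### 5.2. A Three-Valued Response

Let $h\in\{-1,0,1\}$ with a uniform belief on the simplex. Then $f(t)=1-|t|$. Given $H=t$, the variable $\tau_\theta^2+t^2$ is uniform on $[|t|,1]$.

For $\alpha=0.95$ we get $v_\alpha\approx0.684$, $s_1\approx0.607$ and $\mu_c\approx1.184$. The endpoints are $v_\alpha\pm1.91/M$ for VaR, and $c_\alpha-7.79/M^2$ and $c_\alpha+3.89/M^2$ for CVaR. The first $M$ moments of $H$ alone would give $v_\alpha\pm2.29/M$, by Theorem 3.6 for a $\pm1$ response. The responses thus carry strictly more information than the moments.

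### 5.3. Normal Noise

Some richness condition is needed in Theorem 3.6. Let $h=H+\mathcal N(0,1)$ and $M\ge4$. The identity $\mathbb E(|\mathbb E_\theta e^{ish}|^2-e^{-s^2})^2=0$ involves four replications, so it holds in every equivalent model. By Cramér's decomposition theorem, the noise in that model is standard normal. Deconvolution then gives $F^*=F$, so both identified sets are single points.

## 6. CONCLUSION

We have determined how much a fixed inner sample size reveals about VaR and CVaR when the noise is unrestricted. The results include exact worst-case orders under Weak Assumption and sharp constants under Moderate Assumption. They describe limits on information, and we do not claim that our estimator is competitive at moderate $N$. Exact constants for finite $N$ remain open.

## APPENDIX

We write $v=v_\alpha$, and $c,C$ for positive constants that may change between lines. The Fejér density

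$$K_n(\phi)=\frac{\sin^2(n\phi/2)}{2\pi n\sin^2(\phi/2)}=\frac1{2\pi}\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)e^{ik\phi}$$

is a probability density on $(-\pi,\pi)$. The *spectrum* of a function is the support of its Fourier transform, so that $e^{i\lambda x}$ has spectrum $\{\lambda\}$. Fix an even Schwartz function $\chi$ with $0\le\chi\le1=\chi(0)$ and spectrum in $[-\frac12,\frac12]$.

### A. PROOF OF THEOREM 3.3

Call a functional of the law of $Y$ a *polynomial of degree $n$* if it equals $\mathbb E\kappa(Y_1,\dots,Y_n)$ for i.i.d. copies $Y_i$ and a bounded continuous kernel $\kappa$. Degrees add under multiplication. For finitely valued $Y$ and $u=\tan(\phi/2)$, define

$$S_Y(\phi)=\operatorname{sgn}\mathbb E\tan\Big(\arctan Y-\frac\phi2\Big)
=\operatorname{sgn}\Big(\mathbb EY-u\,\mathbb E\frac{1+Y^2}{1+uY}\Big).\tag{A.1}$$

This equals $\pm1$ except at finitely many points of the circle.

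**Lemma A.1.** *If $K$ is a real trigonometric polynomial of degree at most $n$, some polynomial of degree $n$ equals $\int_{-\pi}^{\pi}KS_Y$ for all finitely valued $Y$.*

*Proof.* Put $U=e^{2i\arctan Y}$. For $|z|<1$, the function

$$\Gamma(z)=\mathbb E\frac{1-zU}{1+zU}=1+2\sum_{j\ge1}(-z)^j\,\mathbb EU^j$$

has positive real part. Write $\log\Gamma(z)=\sum_{k\ge1}\lambda_kz^k$. Each $\lambda_k$ is a fixed linear combination of products $\mathbb EU^{j_1}\cdots\mathbb EU^{j_r}$ with $j_1+\dots+j_r=k$. It is therefore a polynomial of degree $k$.

On the unit circle, $\Gamma(e^{-i\phi})=-i\,\mathbb E\tan(\arctan Y-\phi/2)$. Hence $-\frac2\pi\operatorname{Im}\log\Gamma$, which is bounded by one, has radial limits $S_Y(\phi)$. By bounded convergence,

$$\int KS_Y=-\frac2\pi\operatorname{Im}\sum_{k=1}^n\lambda_k\int K(\phi)e^{-ik\phi}\,d\phi.\qquad∎$$

Inequalities proved below for finitely valued $Y$ extend to $Y\in L^2$. Indeed, conditional expectations on refining finite partitions preserve the mean and any bound on $|Y|$, and converge in $L^2$.

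**Lemma A.2.** *The polynomial $q_n=\frac12-\frac1\pi\operatorname{Im}\sum_{k<n}(1-k/n)\lambda_k$, of degree $n-1$, satisfies $0\le q_n\le1$ and*

$$|\mathbb EY|\,\big|q_n(Y)-\mathbb 1\{\mathbb EY>0\}\big|\le\frac{1+\mathbb EY^2}{\pi n}.$$

*Proof.* For finitely valued $Y$ we have $q_n=\int K_n\mathbb 1\{S_Y=1\}\in[0,1]$. By symmetry, assume $m=\mathbb EY>0$. Substituting $w=\cot(\phi/2)$ gives $K_n\,d\phi\le|dw|/(\pi n)$. So by (A.1),

$$1-q_n\le\frac1{\pi n}\Big|\Big\{w:\mathbb E\frac{1+Y^2}{w+Y}>m\Big\}\Big|=\frac{1+\mathbb EY^2}{\pi nm}.$$

The equality is the identity of Boole [1857]. The set is a union of intervals, each running from a pole to the next root, and Vieta's formula gives their total length. ∎

Let $n=\lfloor M/2\rfloor$ and $b>0$. Let $\bar h$ be the average of $h_1,\dots,h_n$. Let $\kappa_t$ be the kernel of $q_n$ evaluated at $(h_i-t)/(2b)$ for $n<i<2n$. Define

$$Z_t=(h_{2n}-t)\big[\mathbb 1\{\bar h-t>b\}+\mathbb 1\{-b<\bar h-t\le b\}\,\kappa_t\big].\tag{A.2}$$

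Put $\mu=H-t$. Since $\mathbb E_\theta Z_t$ is $\mu$ times a number in $[0,1]$, the error $\mu^+-\mathbb E_\theta Z_t$ is nonnegative.

If $|\mu|>2b$, the error is at most $|\mu|\Pr_\theta(|\bar h-H|\ge|\mu|/2)\le2\tau_\theta^2/(nb)$. If $|\mu|\le2b$, Chebyshev's inequality and Lemma A.2 bound it by

$$\frac{|\mu|\tau_\theta^2}{n(|\mu|+b)^2}+\frac{4b^2+\mu^2+\tau_\theta^2}{2\pi nb}.$$

In both cases it is at most $\frac2n(b+\tau_\theta^2/b)$. Hence

$$0\le L(t)-\mathbb EZ_t\le\frac2n\Big(b+\frac{\tau^2}b\Big).\tag{A.3}$$

Both $\mathbb EZ_t$ and $\tau^2=\frac12\mathbb E(h_1-h_2)^2$ agree in equivalent models. So $|L^*(t)-L(t)|$ is at most the right side of (A.3). Take the infimum over $b$ and apply (2.1). ∎

### B. PROOF OF THEOREM 3.4

**Upper bounds.** Let $M$ be large, $d=M^{-2/3}$ and $n=\lfloor M/5\rfloor$. Choose $0<\delta\le1/3$ so that $f$ lies between positive constants on $[v-3\delta,v+3\delta]$.

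Let $Q_t$ be $q_n$ evaluated at the law of $(h-t)/M^{1/3}$ given $\theta$. Put $e_t=|Q_t-\mathbb 1\{H>t\}|$ and $V=1+\mathbb E_\theta(h-v)^2$. Lemma A.2 gives

$$|H-t|\,e_t\le C_1(d+d^2V),\qquad |t-v|\le1.$$

Set $\rho=2C_1d$ and $G=\{V\le1/d\}$. Then $|H-t|e_t$ is at most $\rho$ on $G$ and at most $2C_1d^2V$ off $G$. Since $\mathbb E^*V=\mathbb EV$, the complement of $G$ has probability $O(d)$ in every equivalent model.

We first show that equivalent models cannot concentrate near $v$. Let $w_t=Q_{t-3\rho}(1-Q_{t+3\rho})$ and $J_t=\min\{1,\rho^2/(H-t)^2\}$. On $G$, both factors of $w_t$ are at least $1/2$ if $|H-t|\le\rho$. One factor is at most $2\rho/|H-t|$ if $|H-t|\ge6\rho$. Thus, on $G$,

$$\tfrac1{16}\mathbb 1\{|H-t|\le\rho\}\le w_t^2\le36J_t.$$

The polynomial $w_t^2$ lies in $[0,1]$ and has degree at most $M$. For $|t-v|\le2\delta$, the density bound gives $\mathbb EJ_t=O(d)$, and so

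$${\Pr}^*(|H-t|\le\rho)\le16\,\mathbb Ew_t^2+O(d)=O(d).$$

Summing over adjacent intervals of length $2\rho$ now gives $\mathbb E^*J_t=O(d)$ for $|t-v|\le\delta$.

Next let $\psi(q)=10q^3-15q^4+6q^5$. On $[0,1]$ we have $\psi(1-q)=1-\psi(q)$ and $0\le\psi(q)\le10q^3$. Therefore

$$|(H-t)^+-(H-t)\psi(Q_t)|\le10|H-t|e_t^3\le10\rho J_t+20C_1d^2V.$$

The expectation of $(H-t)\psi(Q_t)$ involves at most $M$ responses, so it agrees in equivalent models. Hence $|\Phi^*-\Phi|\le Cd^2$ on $[v-\delta,v+\delta]$.

On that interval $\Phi(t)\ge c_\alpha+c(t-v)^2$. By convexity, every minimizer of $\Phi^*$, including $v^*_\alpha$, is within $O(d)$ of $v$. It follows that $|c_\alpha^*-c_\alpha|=O(d^2)$.

**Lower bounds.** Take $f(x)=\frac2\pi(1+x^2)^{-2}$. The function

$$\Psi(u)=\int_{\mathbb R}(y^2/4-u)^+\,y^2\chi(y)\cos3y\,dy$$

is continuously differentiable and not constant on $(0,\infty)$. Fix $u>0$ with $\Psi(u)\Psi'(u)\ne0$, and put $x_0=v-ud$.

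Give scenarios $y\in\mathbb R$ the measure

$$\nu(dy)=\epsilon\,d\,M^2\sin^2(y/M)\chi(y)\,dy.$$

In scenario $y$, the response is $x_0+dM^2$ with probability $\sin^2(y/2M)$, and $x_0$ otherwise.

Under $\nu$, the density of $H$ at $x$ is at most $2\epsilon\sum_{y:H(y)=x}|y|\chi(y)$. The solutions $y$ form at most two progressions of spacing $2\pi M$ and satisfy $y^2\ge x-x_0\ge0$. The density is thus at most $C\epsilon(1+x-x_0)^{-4}$, which is at most $f(x)$ for a small fixed $\epsilon$. Add noise-free scenarios to make the density exactly $f$. Then $\tau^2\le\epsilon d^3M^2\int y^4\chi\le C$, so $\mathbb Eh^2$ is bounded.

Now replace $\nu$ by $(1\pm\cos3y)\nu$. The probability of any vector of $M$ responses has spectrum in $[-1,1]$ as a function of $y$. Its product with the density of $\nu$ has spectrum in $(-3,3)$, so the new models are $M$-equivalent. By dominated convergence,

$$L^*(v)-L(v)=\pm\epsilon d^2(\Psi(u)+o(1)),\qquad F^*(v)-\alpha=\pm\epsilon d(\Psi'(u)+o(1)).$$

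Since $f^*\le2f$, VaR moves by at least $cd$. For one choice of sign, $c_\alpha^*\le\Phi^*(v)\le c_\alpha-cd^2$. ∎

### C. PROOF OF THEOREM 3.5

For $j=0,1$, put $L_j(t)=\mathbb E[(H-t)^j\mathbb 1\{H>t\}]$, so that $L_0=1-F$ and $L_1=L$. Define

$$A_0^\pm=\pi,\qquad A_1^+=\pi^2/6,\qquad A_1^-=\pi^2/3.$$

We will show that, for every sequence $t=t_M\to v$ and every sequence of $M$-equivalent models,

$$\limsup_{M\to\infty}\ \pm M^{j+1}\big(L_j^*(t)-L_j(t)\big)\le A_j^\pm f(v)s_{j+1}.\tag{C.1}$$

This suffices. Taking $j=0$ and $t=v\pm z/M$ with $z>\pi s_1$ gives (3.1). Then (3.2) follows from the case $j=1$, because (2.1) implies

$$L^*(v_\alpha^*)-L(v_\alpha^*)\le(1-\alpha)(c^*_\alpha-c_\alpha)\le L^*(v)-L(v).$$

Write $\langle x\rangle=(1+x^2)^{1/2}$. Let $\mathcal G$ be the class of real $C^1$ functions $g$ such that $g(-\infty)=0$, $g'=O(\langle x\rangle^{-200})$, and $g'$ has spectrum in $[-1,1]$. It contains

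$$\sigma(x)=\frac{\int_{-\infty}^x\chi}{\int\chi}\qquad\text{and}\qquad\omega=\chi*\langle\cdot\rangle^{-199}\asymp\langle\cdot\rangle^{-199}.$$

**Lemma C.1.** *For $g\in\mathcal G$ and $n\ge1$ there is a polynomial $T_g$ of degree $n$ with the following property. If $|Y|\le\epsilon n$, where $\epsilon\ge1/n$ is sufficiently small, and $x=2n\,\mathbb EY/(1+\mathbb EY^2)$, then*

$$|T_g(Y)-g(x)|\le C_g\big(\epsilon^{1/2}\langle x\rangle^{-200}+\epsilon^{49}\big).$$

*Proof.* The $2\pi$-periodization of $ng'(n\phi)$ is a trigonometric polynomial of degree at most $n$. By Lemma A.1, there is a polynomial of degree $n$ such that

$$T_g(Y)=\int_{\mathbb R}g'(z)\,\mathbb 1\{S_Y(z/n)=1\}\,dz$$

for finitely valued $Y$. For $|z|\le\epsilon^{-1/4}$ and $u=\tan(z/2n)$,

$$u\,\mathbb E\frac{1+Y^2}{1+uY}=\frac{1+\mathbb EY^2}{2n}\big(z+O(\epsilon z^2)\big).$$

By (A.1), $S_Y(z/n)=\operatorname{sgn}(x-z)$ in this range, unless $|z-x|\le C\epsilon^{1/2}$. Compare with $g(x)=\int g'(z)\mathbb 1\{z<x\}\,dz$. The exceptional interval gives the first error term, and the range $|z|>\epsilon^{-1/4}$ gives the second. ∎

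We use a few responses to choose the scale of $Y$. Let $\ell=\lceil\sqrt M\rceil$ and $n=M-\ell-1$. Let $X$ be $h-t$ clipped to $[-M^{3/4},M^{3/4}]$. Let $\widehat V$ be the average of $X^2$ over the first $\ell$ responses. Put

$$V=\mathbb E_\theta X^2,\qquad b=(M^{-1/4}+\widehat V)^{1/2},\qquad a=\frac{b+V/b}2,\qquad x=\frac{n(H-t)}a.$$

Then $\frac12M^{-1/8}\le a\le CM^{13/8}$.

**Lemma C.2.** *Let $g=O(\langle\cdot\rangle^{-3})$ be continuous off the origin. In the true model, for $j=0,1$,*

$$n\,\mathbb E[a^jg(x)]\to f(v)s_{j+1}\int g.$$

*Proof.* We have

$$0\le a-\sqrt V=\frac{(b-\sqrt V)^2}{2b}\le M^{-1/8}+M^{1/8}|\widehat V-V|.$$

Hence $\mathbb E_\theta(a-\sqrt V)^2\le CM^{-1/4}(1+\mathbb E_\theta h^4)$. Since $a\le CM^{13/8}$ and $13/64<1/4$, it follows that $\mathbb E_\theta a^{17/8}\le C(1+\mathbb E_\theta h^4)$. Also,

$$|\sqrt V-\tau_\theta|\le|H-t|+M^{-3/4}\big(\mathbb E_\theta(h-t)^4\big)^{1/2}.$$

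Thus, given $H=t+z/n$ with $z$ fixed, $a$ is uniformly integrable and converges in law to $\tau_\theta$ given $H=v$.

With $z=n(H-t)$ we have the bound

$$a^j|g(z/a)|\le C(1+a^{17/8})\langle z\rangle^{-9/8}.$$

So values of $H$ outside a fixed neighborhood of $v$ contribute $O(n^{-1/8})$ to $n\mathbb E[a^jg(x)]$. The neighborhood contributes

$$\int f(t+z/n)\,\mathbb E[a^jg(z/a)\mid H=t+z/n]\,dz.$$

By dominated convergence this tends to $f(v)\,\mathbb E[\int\tau_\theta^jg(z/\tau_\theta)\,dz\mid H=v]$, with integrand zero when $\tau_\theta=0$. This is the stated limit. ∎

**Lemma C.3.** *For $g\in\mathcal G$ and $j=0,1$,*

$$(\mathbb E^*-\mathbb E)[a^jg(x)]=o(M^{-1}),\qquad(\mathbb E^*-\mathbb E)[(H-t)g(x)]=o(M^{-2}).$$

*Proof.* Put $\bar\mu=\mathbb E_\theta X$ and $\bar x=n\bar\mu/a$. The law of $h$ is common to both models, so $|H-t-\bar\mu|$ has expectation $O(M^{-9/4})$ in each.

The functions $g(z)$ and $zg(z)$ are Lipschitz. Replacing $(H-t,x)$ by $(\bar\mu,\bar x)$ therefore changes the two types of expectation by $O(M^{-9/8})$ and $O(M^{-9/4})$, respectively. We make this replacement.

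Conditionally on $\theta$ and the first $\ell$ responses, apply Lemma C.1 to $Y=X/b$ with $\epsilon=2M^{-1/8}$. Since $\bar\mu=a\bar x/n$, we obtain

$$a^j|T_g-g(\bar x)|\le CM^{-1/16}a^j\omega(\bar x)+CM^{-4},\tag{C.2}$$

$$|\bar\mu|\,|T_g-g(\bar x)|\le CM^{-17/16}a\,\omega(\bar x)+CM^{-4}.\tag{C.3}$$

Both $a^jT_g$ and $\bar\mu T_g$ are conditional expectations of bounded functions of $\ell+n+1=M$ responses. Their expectations therefore agree in the two models.

Lemma C.2 gives $\mathbb E[a^j\omega(\bar x)]=O(1/M)$. Using (C.2) with $g=\omega$ in both models,

$$(1-o(1))\,\mathbb E^*[a^j\omega(\bar x)]\le(1+o(1))\,\mathbb E[a^j\omega(\bar x)]+O(M^{-4})=O(1/M).$$

Taking expectations in (C.2) and (C.3) finishes the proof. ∎

We now use the following published result (Beurling's theorem for $j=0$, see Vaaler [1985]; Littmann [2006] for $j=1$). *The function $z^j\mathbb 1\{z>0\}$ has a real entire majorant and minorant of exponential type at most $2\pi$. Their $L^1$ errors are $1/2$ and $1/2$ for $j=0$, and $1/24$ and $1/12$, respectively, for $j=1$.*

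For $0<\delta<1/2$, rescaling gives a majorant $G^+$ and a minorant $G^-$ of type at most $1-\delta$, with errors $A_j^\pm(1-\delta)^{-j-1}$.

The function $\rho(z)=z^j(\mathbb 1\{z>0\}-\sigma(z))$ decays rapidly, so $|\rho|\le C_0\omega$. The function $G^\pm-z^j\sigma$ is integrable and of type at most $1-\delta$. By the Paley–Wiener theorem it has spectrum in $[-1+\delta,1-\delta]$, and it is bounded with bounded derivative. For $0<\eta\le\delta$, set

$$r^\pm(z)=\chi(\eta z)\big(G^\pm(z)-z^j\sigma(z)\big)\pm\big(1-\chi(\eta z)\big)C_0\omega(z).$$

Then $r^\pm\in\mathcal G$ and $r^-\le\rho\le r^+$. Moreover, $\int|r^\pm-\rho|\to A_j^\pm$ as $\eta\to0$ and then $\delta\to0$.

Finally,

$$(H-t)^j\mathbb 1\{H>t\}=(H-t)^j\sigma(x)+n^{-j}a^j\rho(x).$$

Bound $\rho$ by $r^\pm$ in the starred model, and return to the true model by Lemma C.3. This gives

$$\pm\big(L_j^*(t)-L_j(t)\big)\le n^{-j}\,\mathbb E\big[a^j|r^\pm-\rho|(x)\big]+o(M^{-j-1}).$$

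Lemma C.2 now yields (C.1). ∎

### D. PROOF OF THEOREM 3.6

Let $\Delta$ be the open simplex and $p$ the belief density. Let $m(w)$ and $\tau(w)$ be the mean and standard deviation of the response under $w\in\Delta$. For bounded continuous $\psi$ on $\Delta$, let $f_\psi$ be the density of $m$ under $\psi(w)\,dw$.

This density is an integral over a slice of $\Delta$. By dominated convergence it is continuous between the smallest and largest response values. Taking $\psi$ to be $p$ times a continuous function of $\tau$ verifies Assumption 3.2. It also gives $f(v)s_{j+1}=f_{p\tau^{j+1}}(v)$.

**Closed curves.** Fix $0<\delta<1$. For $\zeta\in\Delta$ with $m(\zeta)=v$, define

$$\gamma(\phi)_l=(1-\delta)\zeta_l\Big[\Big(\cos\frac\phi2+\frac{y_l-v}{\tau(\zeta)}\sin\frac\phi2\Big)^2-1\Big],\qquad l=1,\dots,k.$$

The entries are trigonometric polynomials of degree one and sum to zero. Also $\gamma(0)=0$ and $\zeta+\gamma(\phi)\ge\delta\zeta$ coordinatewise. The function $g(\phi)=\sum_ly_l\gamma(\phi)_l$ has a zero at $0$ with $g'(0)=(1-\delta)\tau(\zeta)$. It has exactly one other zero on the circle, which is also simple.

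Consequently, for $w$ in a small ball around $\zeta$, the curves $w+\gamma$ stay in a compact subset of $\Delta$. For $t$ near $v$, the set $\{\phi:m(w)+g(\phi)>t\}$ is an arc $(\phi_1,\phi_2)$. Its endpoint $\phi_1$ is near $0$, and $\phi_2$ is bounded away from $0$ on the circle.

By a partition of unity, choose finitely many centers $\zeta_i$ and continuous $\psi_i\ge0$ supported in the corresponding balls. We can arrange that $\sum_i\psi_i\le(1-\delta)p$, with equality on any prescribed compact part of $\{m=v\}$. Taking that part large, and $\delta$ and the balls small, makes

$$I_j=\sum_if_{\psi_i}(v)\,g_i'(0)^{j+1}$$

arbitrarily close to $f(v)s_{j+1}$ for both $j=0,1$.

**Equivalent models.** Push the measures $\psi_i(w)K_D(\phi)\,dw\,d\phi$ forward under $(w,\phi)\mapsto w+\gamma_i(\phi)$, and sum over $i$. The resulting density is supported in a fixed compact subset of $\Delta$ and tends uniformly to $\sum_i\psi_i$ as $D\to\infty$. For large $D$ it is therefore at most $p$.

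Let $W\ge-1$ be a trigonometric polynomial with mean zero. Add to $p$ the pushforwards of

$$\psi_i(w)K_D(\phi)\,W\big((M+D)(\phi-\phi_1)\big)\,dw\,d\phi,$$

where $\phi_1$ depends on $i$, $w$ and $t$. The result is nonnegative.

Along each curve, the probability of a vector of $M$ responses is a trigonometric polynomial of degree at most $M$. Its product with $K_D$ has degree below $M+D$, and so is orthogonal to the last factor. Thus the new model is $M$-equivalent.

**Change in risk.** Let $W_1$ and $W_2$ be the first and second periodic primitives of $W$ with mean zero. Integration by parts, with $K_D(\phi_2)=O(1/D)$, gives

$$\begin{aligned}
&M^{j+1}\int_{\phi_1}^{\phi_2}\big(m(w)+g_i(\phi)-t\big)^jK_D(\phi)\,W\big((M+D)(\phi-\phi_1)\big)\,d\phi\\
&\qquad=(-1)^{j+1}W_{j+1}(0)\,g_i'(\phi_1)^jK_D(\phi_1)+O(1/D)+O_D(1/M).
\end{aligned}$$

The substitution $m(w)=t-g_i(\phi_1)$ gives

$$\int\psi_i(w)g_i'(\phi_1)^jK_D(\phi_1)\,dw=\int f_{\psi_i}(t-g_i(\phi))\,g_i'(\phi)^{j+1}K_D(\phi)\,d\phi,$$

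where the last integral is over a fixed neighborhood of $0$. Hence, for $t=t_M\to v$,

$$\lim_{D\to\infty}\limsup_{M\to\infty}\Big|M^{j+1}\big(L_j^*(t)-L_j(t)\big)-(-1)^{j+1}W_{j+1}(0)I_j\Big|=0.\tag{D.1}$$

Take $W(z)=2\pi K_R(z+z_0)-1$. As $R\to\infty$,

$$W_1(0)\to\pi-z_0\quad(0<z_0<2\pi),\qquad W_2(0)\to-2\sum_{l\ge1}\frac{\cos lz_0}{l^2}.$$

The second limit is $-\pi^2/3$ at $z_0=0$ and $\pi^2/6$ at $z_0=\pi$.

For VaR, take $t=v\pm z/M$ with $0<z<\pi s_1$, and $z_0$ near $2\pi$ or near $0$, respectively. Then (D.1) with $j=0$ places $v_\alpha^*$ beyond $t$. This proves equality in (3.1).

For CVaR, take $t=v$. The choice $z_0=0$ and the inequality $c_\alpha^*\le\Phi^*(v)$ give the lower endpoint. For the upper endpoint take $z_0=\pi$, so that $W_1(0)=0$. By convexity,

$$c_\alpha^*\ge\Phi^*(v)-\frac{|F^*(v)-\alpha|\,|v_\alpha^*-v|}{1-\alpha}.$$

By (D.1) with $j=0$ and by (3.1), $M^2$ times the last term vanishes as $M\to\infty$ and then $D\to\infty$. Now (D.1) with $j=1$ gives the upper endpoint. ∎

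### E. PROOF OF THEOREM 4.1

**Upper bound.** If $M=1$, a single response estimates $c_\alpha$ with bounded expected error, which suffices. Otherwise put

$$n=\min\{\lfloor M/2\rfloor,\lceil(\log N)/4\rceil\},\qquad b=\lfloor M/2n\rfloor^{-1/2}.$$

In each scenario, form $2n$ disjoint batch means of size $b^{-2}$ and use them as the responses in (A.2). Let $\widehat L(t)$ be the average of $Z_t$ over the scenarios, and set $\widehat c=\inf_t\{t+\widehat L(t)/(1-\alpha)\}$. By (2.1), it suffices to bound $\mathbb E\sup_t|\widehat L-L|$. By (A.3), the bias is at most $4b/n\le8/\sqrt{Mn}$.

The absolute coefficients of the products forming $\lambda_k$ sum to at most $(3^k-1)/k$. This is the coefficient of $z^k$ in $-\log(1-2z/(1-z))$. Each product has a kernel of modulus one whose total variation in $t$ is at most $2\pi k$. So $\kappa_t$ has supremum and total variation at most $C3^n$.

The function $Z_t-(\bar h-t)^+$ is constant on each side of $[\bar h-b,\bar h+b]$. Hence $\Xi(t)=Z_t-(\mathbb EH-t)^+$ is right-continuous, vanishes for large $t$, and has total variation

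$$V\le|\bar h-\mathbb EH|+C3^n(b+|h_{2n}-\bar h|).$$

In particular, $\|V\|_2\le C(1+3^nb)$.

Such a function is an average of step functions $\pm V\mathbb 1\{t<u\}$. For a sum of step functions with independent random signs, the supremum over $t$ is bounded by a maximum of partial sums. Symmetrization, Jensen's inequality and Doob's inequality therefore give

$$\mathbb E\sup_t|\widehat L(t)-\mathbb E\widehat L(t)|\le\frac{4\|V\|_2}{\sqrt N}\le C\Big(\frac1{\sqrt N}+\frac bn\Big),$$

because $n3^n\le C\sqrt N$. This proves the upper bound.

**Lower bound.** We use Le Cam's two-point method. For the term $N^{-1/2}$, take noise-free $H\in\{0,1\}$ with $\Pr(H=1)$ equal to $(1-\alpha)/2$ or $(1-\alpha)(1+cN^{-1/2})/2$. This term dominates when $M>N$, so assume $M\le N$.

The remaining argument is a trigonometric form of the moment matching in Vinayak et al. [2019]. Put $r=\min\{M,\lceil\sqrt{8M\log N}\rceil\}$, and let the response be $\pm1$.

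In the first model, with probability $\min\{\alpha,1-\alpha\}$, let $H=\sin\phi$ with $\phi\sim K_r$. Otherwise let $H=\pm1$, with weights chosen so that $F(0)=\alpha$. In the second model, add to $K_r$ the function

$$K_r(\phi)\cos2r\phi=\frac1{2\pi}\sum_{|j|<r}\Big(1-\frac{|j|}r\Big)\cos(2r+j)\phi.\tag{E.1}$$

The integral of $(\sin\phi)^+\cos l\phi$ is $-2/(l^2-1)$ for even $l$ and zero for odd $l$. So $L(0)$ decreases by at least $c/r$. Since $0$ minimizes $\Phi$ in the first model, CVaR also decreases by at least $c/r$.

Let $P_\phi$ be the probability vector of $M$ responses with mean $\sin\phi$. It is a trigonometric polynomial of degree $M$, so the two models are $M$-equivalent if $r=M$. In general, the identity $|1+\sin z|+|1-\sin z|=2\cosh(\operatorname{Im}z)$ gives

$$\|P_{\phi+iy}\|_1=\cosh^My\le e^{My^2/2}.$$

Shifting the contour by $|l|/M$ bounds the $\ell^1$ norm of its $l$-th Fourier coefficient by $e^{-l^2/2M}$. All frequencies in (E.1) exceed $r$. So if $r<M$, the total variation distance between the two laws of all $N\times M$ responses is at most $Nre^{-r^2/2M}\le N^{-2}$. Hence $R(N,M)\ge c/r$, which is the required order. ∎
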